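# Learning the Kernel Matrix in Polynomial Time with Near-Optimal Regret in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression with squared loss and standard Gaussian noise at $n$ points, where the kernel matrix must be chosen from a bounded convex class of linear combinations of $m$ given matrices. We give a randomized polynomial-time algorithm for this choice. If the signal is a Gaussian process whose covariance lies in the class, the expected total squared error exceeds that of the Bayes predictor, which knows the kernel, by $O(m(1+\log\kappa))$. Here $\kappa-1$ bounds the eigenvalues in the class. The given matrices are arbitrary, the weights may be signed, and only one response vector is observed. Without computational limits, the best bound valid for all classes is exactly $2m$. For an arbitrary square-integrable signal, the algorithm satisfies an oracle inequality with leading constant $1+\varepsilon$ in a weighted Fisher divergence. In contrast, any single convex penalty on the kernel can have excess error linear in $n$ when $m=1$, and the marginal likelihood is NP-hard to approximate on worst-case responses. The algorithm repeatedly samples from the Gibbs distribution of a trace-penalized margin criterion, reweighting the trace after each draw.

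**Keywords:** learning kernels, model selection, Gaussian processes, marginal likelihood, variance components, log-concave sampling

## 1. Introduction

A kernel method leaves one major decision to its user, the choice of the kernel. Lanckriet et al. (2004) proposed handing this decision to a convex program. Given matrices $K_1,\dots,K_m$, their method optimizes a margin criterion over positive semidefinite combinations $\sum_j\mu_jK_j$ with a constraint on the trace. The aim was to obtain the benefit of tuning the kernel in polynomial time, with no grid search and no local minima. They also asked which other criteria could be used, and named Gaussian processes as a setting to explore.

This raises a basic question: can a kernel found in polynomial time predict as well as the right kernel? In Gaussian process regression the question has an exact meaning. If the signal has covariance $\sum_j\mu_j^*K_j$, then ridge regression with that kernel is the best possible predictor. The additional squared error incurred by not knowing $\mu^*$, summed over the $n$ points, is the *regret*. One would like it to be of the order of the number of unknown weights, however rich the kernels are.

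Earlier results give either the running time or the accuracy. The bounds for convex criteria (Srebro and Ben-David, 2006; Cortes et al., 2010; Koltchinskii and Yuan, 2010; Kloft and Blanchard, 2011) compare the learned predictor with an upper bound on the error of the best kernel, or with its rate of convergence. Selection and aggregation of linear smoothers (Arlot and Bach, 2009; Dalalyan and Salmon, 2012; Bellec, 2018) compete with the error itself. However, they enumerate the candidates or integrate a density that need not be log-concave, and a grid on $m$ weights has exponential size.

The usual practice is to search locally for a maximum of the marginal likelihood (Rasmussen and Williams, 2006; Nickisch and Seeger, 2011). For linearly parameterized covariances, such methods are justified when many independent copies of the response vector are available (Anderson, 1973; Zwiernik et al., 2017). In regression there is one copy.

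In this paper we obtain both properties. If the eigenvalues in the class are at most $\kappa-1$ and the true covariance is in the class, our algorithm has regret $O(m(1+\log\kappa))$. Its running time depends polynomially on $n$, $m$ and $\log\kappa$. The matrices need not commute, be incoherent or have decaying spectra. We also show that the optimal regret bound over all classes is exactly $2m$, so the algorithm is within a factor $O(1+\log\kappa)$ of it. We know of no earlier polynomial-time method whose regret, for arbitrary matrices, is bounded even by a polynomial in $m$, $\log n$ and $\log\kappa$.

The algorithm is a small modification of the least-squares form of the criterion of Lanckriet et al. We reweight the trace by the inverse of the current covariance estimate. We then draw the next kernel at random, with a density that favors small values of the criterion. Reweighting moves the estimate toward the truth as long as the responses look like a fresh sample. Randomization keeps them looking fresh, although they are reused in every round.

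Section 2 sets up the problem and shows where the standard criteria fail. Section 3 collects three facts about Gibbs distributions. Section 4 gives the algorithm, and Section 5 gives its error bounds and the optimal constant. The longer proofs are in the appendices.

### Notation

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^TAv$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. A convex body is a compact convex set with nonempty interior. Logarithms are natural, and $C$ denotes an absolute constant whose value may change between occurrences.

## 2. Kernel Regression

**Definition 1** *A* kernel class *consists of symmetric matrices $K_1,\dots,K_m\in\mathbb R^{n\times n}$ and a convex body $M\subset\mathbb R^m$ such that $K(\mu)=\sum_j\mu_jK_j\succeq0$ for all $\mu\in M$. We write $\Sigma(\mu)=I+K(\mu)$. We assume that a number $\kappa$ is known with $\Sigma(\mu)\preceq\kappa I$ on $M$, and we put*
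$$L=1+\log\kappa .$$

Suppose the $K_j$ are positive semidefinite and linearly independent. Then both classes of Lanckriet et al. (2004) are of this form: the combinations with trace at most $c$ and nonnegative weights, and the positive semidefinite combinations with trace at most $c$ and signed weights. In both cases one may take $\kappa=1+c$.

Given responses $y\in\mathbb R^n$, ridge regression with the kernel $K(\mu)$ has coefficients and fitted values
$$\alpha(\mu)=\Sigma(\mu)^{-1}y,\qquad \hat f(\mu)=K(\mu)\alpha(\mu)=y-\alpha(\mu).$$
The scale of $\mu$ plays the role of the regularization parameter, which is therefore learned together with the weights.

**Definition 2** *In the* regression model, *$y=f+\xi$, where $\xi\sim N(0,I)$, the signal $f$ is independent of $\xi$, and $\mathbf E\|f\|^2<\infty$. The signal may be deterministic. The model is* well specified *if $f\sim N(0,K(\mu^*))$ for some $\mu^*\in M$. The* regret *of a possibly randomized estimator $\hat f$ is*
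$$\operatorname{Reg}(\hat f)=\mathbf E\|\hat f-f\|^2-\mathbf E\|\mathbf E[f\mid y]-f\|^2=\mathbf E\|\hat f-\mathbf E[f\mid y]\|^2 .$$

Let $p$ be the density of $y$ and let $\psi=-\nabla\log p(y)$. Differentiating the Gaussian convolution gives the classical identity $\psi=\mathbf E[\xi\mid y]$. Hence $\mathbf E\|\psi\|^2\le n$, and any data-dependent choice $\hat\mu$ satisfies
$$\operatorname{Reg}(\hat f(\hat\mu))=\mathbf E\|\alpha(\hat\mu)-\psi\|^2. \tag{1}$$

**Definition 3** *The* misfit *of a fixed $\mu\in M$ is $F(\mu)=\mathbf E\|\alpha(\mu)-\psi\|^2_{\Sigma(\mu)}$.*

This is the Fisher divergence of the law of $y$ from $N(0,\Sigma(\mu))$, in the coordinates in which the latter is standard. If $y\sim N(f_0,\Sigma_0)$, then $\psi=\Sigma_0^{-1}(y-f_0)$, and expanding the square gives
$$F(\mu)=f_0^T\Sigma(\mu)^{-1}f_0+\operatorname{tr}\big(\Sigma(\mu)^{-1}\Sigma_0+\Sigma_0^{-1}\Sigma(\mu)-2I\big). \tag{2}$$
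In particular, $F(\mu^*)=0$ in the well-specified model.

### 2.1 Criteria for Choosing a Kernel

The *least-squares margin criterion* is
$$\omega(\mu)=y^T\Sigma(\mu)^{-1}y=\max_{\alpha}\ 2\alpha^Ty-\alpha^T(K(\mu)+I)\alpha .$$
It is the 2-norm soft margin criterion of Lanckriet et al. without the offset and the sign constraints. As a maximum of affine functions, it is convex in $\mu$. It decreases as the kernel grows, so it must be paired with a penalty or constraint, such as one on the trace.

The *marginal likelihood criterion* is
$$\ell(\mu)=\omega(\mu)+\log\det\Sigma(\mu).$$
The density of $N(0,\Sigma(\mu))$ at $y$ is $(2\pi)^{-n/2}e^{-\ell(\mu)/2}$. Here the penalty is concave.

### 2.2 Limits of These Criteria

We first show that no convex penalty gives small regret, even if it is designed for the class and allows kernels outside the class.

**Proposition 4** *Let $\Psi$ be a convex function from the positive semidefinite matrices to $(-\infty,\infty]$, not depending on $y$ and not identically infinite. Suppose that $\hat K(y)$ minimizes $y^T(I+K)^{-1}y+\Psi(K)$ for every $y$, and let $\hat f=\hat K(I+\hat K)^{-1}y$. If $K_1$ is an orthogonal projection of rank $d$, then $\operatorname{Reg}(\hat f)\ge d/16$ for at least one of the signals $f=0$ and $f\sim N(0,3K_1)$.*

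**Proof** Let $K,K'$ be the minimizers for $y,y'$, and let $\alpha,\alpha'$ be the corresponding coefficients. By optimality, $\alpha\alpha^T$ is a subgradient of $\Psi$ at $K$, and likewise for $K'$. Thus $\langle\alpha\alpha^T-\alpha'\alpha'^T,K-K'\rangle\ge0$. Consequently
$$(\alpha-\alpha')^T(y-y')=\|\alpha-\alpha'\|^2_{I+(K+K')/2}+\tfrac12\langle\alpha\alpha^T-\alpha'\alpha'^T,K-K'\rangle\ge0 .$$
Couple the two models by $y=g$ and $y'=g+K_1g$, with $g\sim N(0,I)$. Their scores satisfy $K_1\psi=K_1g$ and $K_1\psi'=K_1g/2$. The last display therefore gives
$$(\alpha'-\psi')^TK_1g+(\psi-\alpha)^TK_1g\ge\tfrac12\|K_1g\|^2 .$$
Take expectations and apply the Cauchy–Schwarz inequality. The square roots of the two regrets sum to at least $\sqrt d/2$. ■

The marginal likelihood has a computational obstacle. The next result is proved in Appendix A.

**Proposition 5** *Fix $a\ge1$ and $0<\eta<1$. Given a kernel class and an arbitrary vector $y$, it is NP-hard to find $\mu\in M$ with $\ell(\mu)\le a\min_M\ell+n^{1-\eta}$. This holds even when the $K_j$ are diagonal with entries in $\{0,1\}$, $M$ is a cube, and $m,\kappa\le n^\eta$.*

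**Remark.** Poor local minima occur even in the well-specified model. Take $m=4$ and
$$K=(B+2nuI_2)\oplus uI_{n-2},\qquad B\succeq0,\quad \operatorname{tr}B\le n^2,\quad 0\le u\le1,$$
with true parameters $B=0$, $u=1$. Split $y=(y',y'')$ in the same way. With probability tending to one, $1<\|y'\|^2<n^2$ and $\|y''\|^2=(2+o(1))n$.

If the first block of $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2$, it contributes at least $\|y'\|^2/\lambda_1+\log\lambda_1+\log\lambda_2$ to $\ell$. Hence
$$\ell\ge1+\log\|y'\|^2+\log(1+2nu)+(n-2)\log(1+u)+\frac{\|y''\|^2}{1+u}.$$
Equality holds at $u=0$, $B=(1-\|y'\|^{-2})y'y'^T$. The right side has derivative $3n-2-\|y''\|^2>0$ at $u=0$, so this point is a local minimum. It predicts zero on the last $n-2$ coordinates, where the Bayes predictor is $y''/2$.

## 3. Gibbs Distributions on Convex Sets

Let $V$ be smooth on a neighborhood of a convex body $M\subset\mathbb R^m$. The *Gibbs distribution* of $V$ has density proportional to $e^{-V}$ on $M$. The first lemma replaces the first-order optimality condition for a minimizer. Bounds of this kind are standard in simulated annealing (see, for example, Kalai and Vempala, 2006).

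**Lemma 6** *If $\mu$ has the Gibbs distribution of $V$, then $\mathbf E\,\nabla V(\mu)^T(\mu-\mu^*)\le m$ for every $\mu^*\in M$. The function $V$ need not be convex.*

**Proof** For $0<\theta\le1$ we have $\mu^*+\theta(M-\mu^*)\subseteq M$. Thus
$$\theta^m\int_Me^{-V(\mu^*+\theta(\mu-\mu^*))}\,d\mu\le\int_Me^{-V(\mu)}\,d\mu,$$
with equality at $\theta=1$. The derivative of the left side at $\theta=1$ is therefore nonnegative. ■

The next inequality is due to Brascamp and Lieb (1976). For the form on convex domains, see Bobkov and Ledoux (2000).

**Lemma 7 (Brascamp–Lieb inequality)** *If $\nabla^2V$ is positive definite on $M$ and $\phi$ is smooth, then under the Gibbs distribution of $V$,*
$$\operatorname{Var}\phi\le\mathbf E\,\nabla\phi^T(\nabla^2V)^{-1}\nabla\phi .$$

Finally, Gibbs distributions of convex functions can be sampled efficiently (Lovász and Vempala, 2006).

**Lemma 8 (Log-concave sampling)** *Let $M$ be given by a membership oracle and by concentric balls of radii $\rho_{\rm in}$ and $\rho_{\rm out}$, the first contained in $M$ and the second containing it. Let $V:M\to[0,V_{\max}]$ be convex and given by an evaluation oracle. The Gibbs distribution of $V$ can be sampled within total variation distance $\eta$. The number of oracle calls and arithmetic operations is polynomial in $m$, $\log(\rho_{\rm out}/\rho_{\rm in})$, $\log(2+V_{\max})$ and $\log(1/\eta)$.*

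## 4. An Algorithm for Learning Kernels

The algorithm takes an accuracy parameter $\varepsilon\in(0,1]$ and any starting point $\mu^0\in M$ that does not depend on $y$. Set
$$\delta=\frac{\varepsilon}{12L},\qquad \beta=\frac{\varepsilon\delta}{100},\qquad T=\Big\lceil\frac2\delta\log(2n\kappa)\Big\rceil,\qquad w_t=(1+\delta)^{t-1-T},\qquad \beta_t=\beta\,w_t^{3/4}.$$

**Algorithm (annealed trace reweighting).**

1. For $t=1,\dots,T$, draw $\mu^t$ from the Gibbs distribution on $M$ of $\beta_tU_t$, where
$$U_t(\mu)=\omega(\mu)+\operatorname{tr}\big(\Sigma(\mu^{t-1})^{-1}\Sigma(\mu)\big). \tag{3}$$
2. Independently draw $\tau\in\{1,\dots,T\}$ with probabilities proportional to $w_t$, and return $\hat\mu=\mu^\tau$.

Every $U_t$ is convex. If $\mu^0=0$, then $U_1$ is, up to a constant, the margin criterion with a trace penalty. Later rounds change only the weights in the trace.

Minimizing (3) in each round would give the familiar linearization of the log determinant (Fazel et al., 2003; Yuille and Rangarajan, 2003). Wipf and Nagarajan (2008) and Nickisch and Seeger (2011) use that idea for the marginal likelihood. The poor local minimum in Section 2.2 is a fixed point of this deterministic iteration.

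The randomization limits what the iterates reveal about $y$. Using noise for this purpose is an idea from differential privacy and adaptive data analysis (McSherry and Talwar, 2007; Dwork et al., 2015; Russo and Zou, 2016), and Hannun et al. (2021) measure what is revealed by Fisher information. Our analysis rests on a special property of (3): the Fisher information revealed by a draw can be bounded in terms of the very error that the iteration reduces.

## 5. Error Bounds for Regression

We write $\operatorname{KL}(\mu\,\|\,\nu)$ for the Kullback–Leibler divergence of $N(0,\Sigma(\mu))$ from $N(0,\Sigma(\nu))$. Expectations are over both the data and the algorithm.

**Theorem 9** *Consider any kernel class and any signal in the regression model. For every fixed $\mu\in M$, the output of the algorithm satisfies*
$$\operatorname{Reg}(\hat f(\hat\mu))\ \le\ \mathbf E\|\alpha(\hat\mu)-\psi\|^2_{\Sigma(\mu)}\ \le\ (1+\varepsilon)F(\mu)+\frac{CmL}{\varepsilon^2}. \tag{4}$$
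*Furthermore,*
$$\max\Big\{\mathbf E\operatorname{KL}(\mu\,\|\,\hat\mu),\ \mathbf E[\ell(\hat\mu)-\ell(\mu)]\Big\}\le CL\Big(F(\mu)+\frac{mL}{\varepsilon^2}\Big). \tag{5}$$
*If $M$ is given as in Lemma 8, these bounds are achieved with a number of membership queries and arithmetic operations polynomial in $n$, $m$, $1/\varepsilon$, $L$, $\log(2+\|y\|)$ and $\log(\rho_{\rm out}/\rho_{\rm in})$.*

The proof is in Appendix B. For the two classes of Lanckriet et al., a membership query consists of linear inequalities and at most one test of positive semidefiniteness.

### 5.1 Gaussian Process Signals

**Corollary 10** *In the well-specified model, the algorithm with $\varepsilon=1$ satisfies*
$$\operatorname{Reg}(\hat f(\hat\mu))\le CmL,\qquad \mathbf E\operatorname{KL}(\mu^*\|\,\hat\mu)\le CmL^2,\qquad \mathbf E\big[\ell(\hat\mu)-\min_M\ell\big]\le Cm(L^2+\log n).$$

**Proof** The first two bounds follow from $F(\mu^*)=0$. For the third we use a smoothing device that will be needed again.

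Given an estimator $\nu\in M$, let
$$\tilde\nu=(1-\eta)\nu+\eta Z,\qquad \eta=\frac1{2n\kappa}, \tag{6}$$
where $Z$ is independent and uniform on $M$. Then $(1-\eta)\Sigma(\nu)\preceq\Sigma(\tilde\nu)\preceq(1+\eta\kappa)\Sigma(\nu)$. It follows that $\ell(\tilde\nu)\le\ell(\nu)+2\eta\|y\|^2+n\eta\kappa$. Since $\mathbf E\|y\|^2\le n\kappa$,
$$\mathbf E\,\ell(\tilde\nu)\le\mathbf E\,\ell(\nu)+2. \tag{7}$$

Given the data, $\tilde\nu$ has density at most $\eta^{-m}$ with respect to the uniform law on $M$. Let $X(\mu)$ be a function of the data with $\mathbf Ee^{X(\mu)}\le1$ for each fixed $\mu$. Then $\mathbf Ee^{X(\tilde\nu)}\le\eta^{-m}$, and Jensen's inequality gives
$$\mathbf EX(\tilde\nu)\le m\log(2n\kappa). \tag{8}$$

Take $X(\mu)=(\ell(\mu^*)-\ell(\mu))/2$, and let $\nu$ be a global minimizer of $\ell$. Then (7) and (8) give $\mathbf E[\ell(\mu^*)-\min_M\ell]\le2m\log(2n\kappa)+2$. Adding (5) completes the proof. ■

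Thus the excess error per point is $O(mL/n)$, even when the Bayes error itself decreases slowly with $n$. On data from the model, the algorithm also approximates the global optimum of the marginal likelihood to an accuracy that is NP-hard to reach on arbitrary data.

If $N$ independent copies of $y$ are available, we can apply the corollary to the matrices $I_N\otimes K_j$. This gives $\mathbf E\operatorname{KL}(\mu^*\|\,\hat\mu)\le CmL^2/N$ for every $N\ge1$, with no condition relating $N$ to $n$.

### 5.2 Fixed Signals

The same algorithm has a guarantee in terms of norm and trace when the signal is not random.

**Corollary 11** *For every deterministic $f\in\mathbb R^n$,*
$$\mathbf E\|\hat f(\hat\mu)-f\|^2\le(1+\varepsilon)\min_{\mu\in M,\ a\in\mathbb R^n}\Big\{\|f-K(\mu)a\|^2+a^TK(\mu)a+\operatorname{tr}\big(K(\mu)^2\Sigma(\mu)^{-1}\big)\Big\}+\frac{CmL}{\varepsilon^2}.$$

**Proof** Here the regret equals the risk. Apply (4) and (2) with $f_0=f$ and $\Sigma_0=I$. Then use $\Sigma+\Sigma^{-1}-2I=K^2\Sigma^{-1}$ and $f^T\Sigma^{-1}f=\min_a\{\|f-Ka\|^2+a^TKa\}$. ■

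The last term in braces is at most $\operatorname{tr}K(\mu)$. The bound therefore involves the same two quantities as the margin bound of Lanckriet et al., and the number of kernels enters additively.

### 5.3 Induction

We next consider prediction at new inputs. Let $k_\mu=\sum_j\mu_jk_j$ be a positive semidefinite kernel function for each $\mu\in M$, with $k_\mu(x,x)\le b$ for all $x$. Let $x_1,\dots,x_n,x$ be independent inputs with a common, arbitrary law. Suppose that the signal is a centered Gaussian process with covariance $k_{\mu^*}$, $\mu^*\in M$, independent of the inputs. We may take $\kappa=1+nb$.

Write $p^t_\mu(\cdot\mid x)$ for the predictive density of the response at $x$, computed with kernel $k_\mu$ from the first $t$ examples. Let $h^2(p,q)=1-\int\sqrt{pq}$ be the squared Hellinger distance.

**Corollary 12** *In this setting, run the algorithm on the $n$ examples with $\varepsilon=1$, and obtain $\tilde\mu$ from $\hat\mu$ by (6). Then*
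$$\frac1n\sum_{t=0}^{n-1}\mathbf E\,h^2\big(p^t_{\tilde\mu}(\cdot\mid x),\,p^t_{\mu^*}(\cdot\mid x)\big)\le\frac{Cm(L^2+\log n)}{n}.$$

**Proof** We use the standard passage from likelihood to Hellinger distance (see Zhang, 2006). Let $H_t(\mu)$ be the average over $x$ of $h^2(p^t_\mu(\cdot\mid x),p^t_{\mu^*}(\cdot\mid x))$. Given the first $t$ examples, the variable
$$\sqrt{p^t_\mu(y_{t+1}\mid x_{t+1})\big/p^t_{\mu^*}(y_{t+1}\mid x_{t+1})}$$
has mean $1-H_t(\mu)\le e^{-H_t(\mu)}$. The product of these variables is $e^{(\ell(\mu^*)-\ell(\mu))/4}$. Hence (8) applies to
$$X(\mu)=\sum_{t=0}^{n-1}H_t(\mu)+\tfrac14\big(\ell(\mu^*)-\ell(\mu)\big).$$
It remains to bound $\mathbf E[\ell(\tilde\mu)-\ell(\mu^*)]$ by (7) and (5), conditionally on the inputs. ■

### 5.4 The Optimal Regret

Our last result determines the cost of an unknown kernel when computation is free. Let $\bar\alpha$ be the mean of $\alpha(\mu)$ under the Gibbs distribution of $\ell/2$. This distribution is the posterior for the uniform prior on $M$. Put $\bar f=y-\bar\alpha$.

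**Theorem 13** *For any kernel class, any signal in the regression model and any fixed $\mu\in M$,*
$$\mathbf E\|\bar\alpha-\psi\|^2_{\Sigma(\mu)}+\mathbf E\|\bar\alpha-\alpha(\mu)\|^2_{\Sigma(\mu)}\le F(\mu)+4m. \tag{9}$$
*In particular, $\operatorname{Reg}(\bar f)\le2m$ in the well-specified model.*

*Conversely, for every $m$ and every $c<2$ there is a class with $m$ matrices and $\kappa=2$ for which every estimator has regret at least $cm$ in some well-specified model.*

The proof is in Appendix C. For a single projection, and for an unknown covariance shared by many independent vectors, a cost of two per parameter goes back to Efron and Morris (1972, 1973). For more general mixed linear models, Kackar and Harville (1984) and Prasad and Rao (1990) give approximations to the cost of estimating the variance components. Theorem 13 is a finite-sample bound for every class.

## 6. Discussion

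In well-specified Gaussian process regression, a combination of $m$ arbitrary kernels can be learned in polynomial time with regret within a factor $O(1+\log\kappa)$ of the optimal worst-case value $2m$. One convex penalty cannot achieve this, but a short sequence of randomized convex problems can.

Several questions remain. First, we do not know whether the factor $L$ can be removed in polynomial time. Our constants are large, and we have not tested the algorithm experimentally.

Second, the comparison term in (4) is the misfit $F(\mu)$. For a deterministic signal it can be much larger than the risk of ridge regression with $K(\mu)$. Exhaustive aggregation competes with that smaller quantity. Whether a polynomial-time method can do so is not settled here.

Third, the guarantee at new inputs is averaged over the number of examples used for prediction. A bound for the full sample alone would be desirable. Finally, the proofs use squared loss and integration by parts in the responses, so an extension to binary labels will need a further idea.

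## Appendix A. Proof of Proposition 5

We reduce from Hitting Set, which is NP-hard to approximate within any constant factor (Bellare et al., 1993). Consider $s$ nonempty subsets $E$ of $\{1,\dots,m\}$, and let $k$ be the least size of a set that meets them all. We may assume that $sm$ exceeds any given constant. Put $Q=(sm)^4$.

Create $s$ private coordinates for each element $j$, with response $0$. Create one coordinate for each set $E$, with response $Q$. Let $K_j$ be the diagonal indicator of the private coordinates of $j$ and of the sets containing $j$. Take $M=[0,Q^2]^m$ and $\kappa=1+mQ^2\le Q^3$. With $\mu(E)=\sum_{j\in E}\mu_j$,
$$\ell(\mu)=s\sum_j\log(1+\mu_j)+\sum_E\Big[\log(1+\mu(E))+\frac{Q^2}{1+\mu(E)}\Big].$$
Setting $\mu_j=Q^2$ on an optimal hitting set, and zero elsewhere, shows that $\min\ell\le7sk\log Q$.

Suppose that $\ell(\mu)\le a\min\ell+1$. Then $\ell(\mu)\le8ask\log Q<\sqrt Q$ when $sm$ is large. Let $H=\{j:\mu_j\ge\sqrt Q\}$. If $H$ missed a set $E$, that set would contribute at least $Q^2/(1+m\sqrt Q)\ge\sqrt Q$. So $H$ is a hitting set. The first sum gives $\frac12s|H|\log Q\le\ell(\mu)$, and hence $|H|\le16ak$.

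This construction has $n_0=s(m+1)$ coordinates. Repeat every coordinate $N=(n_0\kappa)^{\lceil1/\eta\rceil}$ times, so that $n=Nn_0$ and $\ell$ is multiplied by $N$. Now $m\le\kappa\le n^\eta$ and $n^{1-\eta}\le N$. A solution of the stated accuracy for the repeated instance therefore satisfies $\ell(\mu)\le a\min\ell+1$ for the original one. ■

## Appendix B. Proof of Theorem 9

Fix the comparison point and call it $\mu^*$. We do not assume that it generates the data. Put
$$\Sigma_*=\Sigma(\mu^*),\quad \Sigma_t=\Sigma(\mu^t),\quad F=F(\mu^*),\quad g=\Sigma_*^{-1/2}y,$$
$$A_t=\Sigma_*^{1/2}\Sigma_t^{-1}\Sigma_*^{1/2},\qquad e_t=(A_t-I)g=\Sigma_*^{1/2}\big(\alpha(\mu^t)-\alpha(\mu^*)\big).$$
The eigenvalues of $A_t$ lie in $[1/\kappa,\kappa]$. We track three quantities:
$$\Delta_t^2=\mathbf E\|e_t\|^2,\qquad R_t=\mathbf E\|\alpha(\mu^t)-\psi\|^2_{\Sigma_*},\qquad D_t=\mathbf E\big[\operatorname{tr}(A_t-I)-\log\det A_t\big].$$
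Note that $D_t=2\,\mathbf E\operatorname{KL}(\mu^*\|\,\mu^t)$ and $0\le D_t\le n\kappa$. Until Step 6, all draws are exact.

**Step 1. Integration by parts in the responses.** Let $q_t(\cdot\mid y,\mu^{t-1})$ be the conditional density of $\mu^t$, and let $\mathbf E_t$ be the expectation under it. Differentiating gives
$$\nabla_y\log q_t(\mu^t\mid y,\mu^{t-1})=-2\beta_t\big(\alpha(\mu^t)-\mathbf E_t\alpha(\mu^t)\big). \tag{10}$$
Define
$$r_0=g-\Sigma_*^{1/2}\psi,\qquad s_t=\sum_{i=1}^t\Sigma_*^{1/2}\nabla_y\log q_i,\qquad r_t=r_0+s_t,\qquad J_t=\mathbf E\|s_t\|^2 .$$
Then $\mathbf E\|r_0\|^2=F$ and $R_t=\mathbf E\|e_t+r_0\|^2$. By (10), $s_t$ is a martingale started at zero, conditionally on $y$. Therefore
$$\mathbf E\|r_t\|^2=F+J_t,\qquad J_t-J_{t-1}=4\beta_t^2\,\mathbf E\|\alpha(\mu^t)-\mathbf E_t\alpha(\mu^t)\|^2_{\Sigma_*}. \tag{11}$$

We claim that every bounded matrix $B$ that is a measurable function of $\mu^1,\dots,\mu^t$ satisfies the following form of the identity of Stein (1981):
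$$\mathbf E\operatorname{tr}B=\mathbf E\,(g-r_t)^TBg. \tag{12}$$
Indeed, let $p_t$ be the joint density of $(g,\mu^1,\dots,\mu^t)$. Then $\nabla_g\log p_t=r_t-g$, so
$$\operatorname{div}_g(p_tBg)=p_t\,[\operatorname{tr}B-(g-r_t)^TBg].$$
Both $y$ and $\psi$ are square integrable, and (10) has norm at most $4\beta_t\|y\|$. Thus the field $p_tBg$ and its divergence are integrable. For almost every value of the iterates, the divergence then integrates to zero in $g$. This proves (12).

**Step 2. Progress in one round.** We show that
$$D_t-D_{t-1}+\tfrac12R_t+\tfrac14\Delta_t^2\le\frac m{\beta_t}+\tfrac12F+J_t. \tag{13}$$
With $\alpha=\alpha(\mu^t)$,
$$\begin{aligned}
\nabla U_t(\mu^t)^T(\mu^t-\mu^*)&=\operatorname{tr}\big(\Sigma_{t-1}^{-1}(\Sigma_t-\Sigma_*)\big)-\alpha^T(\Sigma_t-\Sigma_*)\alpha\\
&=\operatorname{tr}(\Sigma_{t-1}^{-1}\Sigma_t)-\operatorname{tr}A_{t-1}+\|e_t\|^2+g^T(A_t-I)g .
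\end{aligned} \tag{14}$$
By Lemma 6, this has expectation at most $m/\beta_t$.

The inequality $x\ge1+\log x$, applied to eigenvalues, gives
$$\operatorname{tr}(\Sigma_{t-1}^{-1}\Sigma_t)\ge n+\log\det A_{t-1}-\log\det A_t .$$
By (12),
$$\mathbf E\,g^T(A_t-I)g=\mathbf E\operatorname{tr}(A_t-I)+\mathbf E\,r_t^Te_t. \tag{15}$$
Substituting these into (14) yields
$$D_t-D_{t-1}+\mathbf E\big[\|e_t\|^2+r_t^Te_t\big]\le m/\beta_t .$$
Finally, since $s_t^Te_t\ge-\|s_t\|^2-\frac14\|e_t\|^2$,
$$\|e_t\|^2+r_t^Te_t\ge\tfrac12\|e_t+r_0\|^2+\tfrac14\|e_t\|^2-\tfrac12\|r_0\|^2-\|s_t\|^2 .$$
This proves (13).

**Step 3. The error controls the divergence.** We show that
$$D_t\le L\big(\tfrac32\Delta_t^2+\tfrac12(F+J_t)\big). \tag{16}$$
Let $\varphi(a)=(a-1)^2/(a+1)$. For $a\ge1/\kappa$,
$$a-1-\log a\le L\,\varphi(a). \tag{17}$$
For $a\ge1$ this follows from $\log a\ge2(a-1)/(a+1)$. For $a<1$, put $x=\log(1/a)\le L-1$. The inequality $a-1+x\le(1+x)\varphi(a)$ rearranges to $xa(3-a)\le2(1-a)$. This holds because $x\le(1-a)/\sqrt a$ and $\sqrt a\,(3-a)\le2$.

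Now apply (12) with $B=\varphi(A_t)$. Since $\varphi(a)\le(a-1)^2$ and $0\le\varphi(a)\le|a-1|$, we have $g^TBg\le\|e_t\|^2$ and $\|Bg\|\le\|e_t\|$. Hence
$$\mathbf E\operatorname{tr}\varphi(A_t)\le\Delta_t^2+\sqrt{F+J_t}\,\Delta_t .$$
Together with (17), this gives (16).

**Step 4. The error controls the information revealed.** We show that
$$J_t-J_{t-1}\le2\beta_t\Big(m+\sqrt{2m+F+J_t}\;\Delta_t\Big). \tag{18}$$
Condition on $y$ and the past iterates. For $\mu\in M$, abbreviate $\Sigma=\Sigma(\mu)$ and $\alpha=\alpha(\mu)$. Let $G$ be the $n\times m$ matrix with columns $\Sigma^{-1/2}K_j\alpha$. Since $\partial\alpha/\partial\mu_j=-\Sigma^{-1}K_j\alpha$, for any fixed vector $v$ we have
$$\nabla^2U_t=2G^TG,\qquad \nabla_\mu(v^T\alpha)=-G^T\Sigma^{-1/2}v .$$

For $\lambda>0$, apply Lemma 7 to the potential $\beta_t(U_t+\lambda\|\mu\|^2)$ and the functions $v^T\alpha$, where $v$ runs over the columns of $\Sigma_*^{1/2}$. The sum of their variances is at most the mean of
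$$\frac1{2\beta_t}\operatorname{tr}\big(P_\lambda\,\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}\big),\qquad P_\lambda=G(G^TG+\lambda I)^{-1}G^T .$$
We have $0\preceq P_\lambda\preceq I$, and $P_\lambda$ has rank at most $k=\min(m,n)$. So the trace is at most the sum of the $k$ largest eigenvalues of $\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}$. At $\mu=\mu^t$ these are eigenvalues of $A_t$.

Let $\Pi$ be the projection onto $k$ leading eigenvectors of $A_t$, chosen as a measurable function of $\mu^t$. Letting $\lambda\downarrow0$ and using (11), we obtain
$$J_t-J_{t-1}\le2\beta_t\,\mathbf E\operatorname{tr}(\Pi A_t). \tag{19}$$

To bound the right side we use (12) twice. Taking $B=\Pi$ gives $\mathbf E(g-r_t)^T\Pi g=k$. The identity
$$\|\Pi(g-r_t)\|^2=2(g-r_t)^T\Pi g-\|\Pi g\|^2+\|\Pi r_t\|^2$$
then shows that $\mathbf E\|\Pi(g-r_t)\|^2\le2m+F+J_t$. Taking $B=\Pi(A_t-I)$ gives
$$\mathbf E\operatorname{tr}(\Pi A_t)=k+\mathbf E(g-r_t)^T\Pi e_t\le m+\sqrt{2m+F+J_t}\;\Delta_t .$$
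With (19), this proves (18).

**Step 5. Summing over rounds.** Add $\delta$ times (16) to (13). Since $\delta L=\varepsilon/12$ and $J_t\le J_T$,
$$(1+\delta)D_t-D_{t-1}+\tfrac12R_t+\tfrac18\Delta_t^2\le\frac m{\beta_t}+\Big(\frac12+\frac\varepsilon{24}\Big)F+2J_T. \tag{20}$$

Put $\zeta=(1+\delta)^{-T}$. Because $\log(1+\delta)\ge\delta/2$, we have $\zeta\le1/(2n\kappa)$. The law of $\tau$ is $\pi_t=\delta w_t/(1-\zeta)$, so $\delta w_t\le\pi_t\le2\delta w_t$. For every $\gamma>0$,
$$\delta\sum_{t=1}^Tw_t^\gamma\le\frac{\delta}{(1+\delta)^\gamma-1}\le\frac2\gamma. \tag{21}$$

Write $\bar R=\sum_t\pi_tR_t$ and $\bar\Delta^2=\sum_t\pi_t\Delta_t^2$. The divergence terms in (20) telescope:
$$\sum_{t=1}^Tw_t\big[(1+\delta)D_t-D_{t-1}\big]=D_T-\zeta D_0\ge-\tfrac12 .$$
Averaging (20) with weights $\pi_t$, and using (21) with $\gamma=1/4$, gives
$$\tfrac12\bar R+\tfrac18\bar\Delta^2\le1+\frac{16m}\beta+\Big(\frac12+\frac\varepsilon{24}\Big)F+2J_T. \tag{22}$$

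Next, put $u^2=2m+F+J_T$. By the Cauchy–Schwarz inequality and (21),
$$\delta\sum_tw_t^{3/4}\Delta_t\le\Big(\delta\sum_tw_t^{1/2}\Big)^{1/2}\bar\Delta\le2\bar\Delta .$$
Summing (18), with $2\beta=\varepsilon\delta/50$, we get
$$J_T\le\frac\varepsilon{50}\Big(\frac83m+2u\bar\Delta\Big)\le\frac\varepsilon{50}\big(5m+F+J_T+\bar\Delta^2\big).$$
The quantity $J_T$ is finite by (10), so
$$J_T\le\frac\varepsilon{48}\big(5m+F+\bar\Delta^2\big). \tag{23}$$
Substituting (23) into (22) yields
$$\bar R+\tfrac16\bar\Delta^2\le\Big(1+\frac\varepsilon6\Big)F+\frac{36m}\beta. \tag{24}$$

Since $1/\beta=1200L/\varepsilon^2$, this proves the second inequality in (4). The first follows from (1) and $\Sigma_*\succeq I$.

By (23) and (24), both $\bar\Delta^2$ and $J_T$ are at most $C(F+mL/\varepsilon^2)$. Averaging (16) now proves the divergence bound in (5). The likelihood bound follows by averaging the inequality
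$$\mathbf E[\ell(\mu^t)-\ell(\mu^*)]=D_t+\mathbf E\,r_t^Te_t\le D_t+\tfrac12\big(F+J_t+\Delta_t^2\big),$$
in which the equality is a consequence of (15).

**Step 6. Implementation.** The potential $\beta_tU_t$ is convex, is evaluated by linear algebra, and takes values in $[0,\|y\|^2+n\kappa]$. Use Lemma 8 in each round, with
$$\eta=\frac1{T\kappa(n+\|y\|^2)} .$$
This gives the stated running time. Conditionally on $y$, the resulting output can be coupled with the exact one so that they differ with probability at most $T\eta$.

For every $\nu\in M$,
$$\|\alpha(\nu)-\psi\|^2_{\Sigma_*}\le2\kappa(\|y\|^2+\|\psi\|^2),\qquad \operatorname{KL}(\mu^*\|\,\nu)\le n\kappa,\qquad 0\le\ell(\nu)\le\|y\|^2+n\log\kappa .$$
Since $\mathbf E\|\psi\|^2\le n$, each expectation in (4) and (5) changes by at most $4$. This is absorbed in $C$. ■

## Appendix C. Proof of Theorem 13

**Upper bound.** We use the notation of Appendix B for a single draw $\mu^1$ from the Gibbs distribution of $\ell/2$, and we drop the subscript. Let
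$$\bar e=\mathbf E[e\mid y]=\Sigma_*^{1/2}\big(\bar\alpha-\alpha(\mu^*)\big).$$
The log determinant does not involve $y$, so Step 1 applies with $\beta_1=1/2$. It gives $r=r_0-(e-\bar e)$.

As in (14),
$$\nabla\ell(\mu^1)^T(\mu^1-\mu^*)=\|e\|^2+g^T(A-I)g-\operatorname{tr}(A-I).$$
By Lemma 6 and (15),
$$2m\ge\mathbf E\big[\|e\|^2+r^Te\big]=\mathbf E\big[\|\bar e\|^2+r_0^T\bar e\big]=\tfrac12\,\mathbf E\big[\|\bar e+r_0\|^2+\|\bar e\|^2\big]-\tfrac12F .$$
This is (9). In the well-specified model, $F=0$ and $\psi=\alpha(\mu^*)$. The two terms on the left of (9) then coincide, and the regret is at most $2m$.

**Lower bound.** Let $n=md$, and let $K_j$ be the projection onto the $j$th block of $d$ coordinates. Take $M=[0,1]^m$, so that $\kappa=2$. Put $\theta_j=1/(1+\mu_j^*)$. The $j$th block of $\psi$ is $\theta_jy^{(j)}$, where $y^{(j)}$ is the $j$th block of $y$.

Fix $0<\eta<1/2$. Give the $\theta_j$ independent priors with a common smooth density, supported in $[1-\eta,1]$ and having finite Fisher information $i_0$. The posterior mean of $\psi$ minimizes the average regret. In each block it has the form $\hat\theta(S)y^{(j)}$, where $S=\|y^{(j)}\|^2$. The minimal average regret is therefore
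$$m\,\mathbf E\big[S(\hat\theta(S)-\theta)^2\big].$$

Given $\theta$, the variable $S$ has the density $p_{d,\theta}$ of $\chi_d^2/\theta$. This density satisfies
$$s\,p_{d,\theta}(s)=\frac d\theta\,p_{d+2,\theta}(s)\ge d\,p_{d+2,\theta}(s).$$
The family $p_{d+2,\theta}$ has Fisher information $(d+2)/(2\theta^2)$.

The van Trees inequality (Gill and Levit, 1995) states that the average squared error of any estimator of $\theta$ is at least the reciprocal of the sum of $i_0$ and the average Fisher information. Applying it to this family, we find that the average regret is at least
$$\frac{md}{(d+2)/\big(2(1-\eta)^2\big)+i_0}.$$
As $d\to\infty$ this tends to $2m(1-\eta)^2$, which exceeds $cm$ when $\eta$ is small. ■
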